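\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\best}{best}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\Menu}{Menu}

\title{Strategyproof Lotteries with Near-Optimal Distortion\\
under Arbitrary Upper Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Public housing is often assigned by a lottery in which applicants choose in
random order, subject to quotas that promote diversity. Benabbou et al.\ asked
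how much welfare is lost by mechanisms that see only rankings, and what happens
when quotas overlap. We study these questions for $n$ agents and $m$ items
under any system of positive upper quotas, where agents may remain unassigned.
We construct a strategyproof ranking-based mechanism whose distortion, against
the best assignment that respects the quotas, is
$O(\sqrt n\,\log^2 n\sqrt{\log(nm)})$ when each agent's favorite item is worth
one. For all nonnegative utilities consistent with the rankings, it is also
proportionally fair, and hence ex-ante Pareto efficient, within a factor
$O(\log^5 n\,\log(nm))$. Both guarantees are optimal up to factors
polylogarithmic in $nm$, even without quotas or incentives. The mechanism may
leave assignable items unused, and it is not polynomial-time. Both features are
necessary: on some quota systems every non-wasteful strategyproof mechanism has
distortion at least $n/2$, and a polynomial-time mechanism with our distortion
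would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. Finally, suppose that items form
disjoint blocks and each type of agent may take at least an $\alpha$ fraction of
each block. Then the usual lottery is within a factor $2\sqrt{n/\alpha}$ of the
unconstrained optimum, under the same normalization and however the types
overlap. This worst-case bound is tight up to a constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

A housing authority that wants its estates to be diverse can cap the number of
flats that each group occupies in each block. Singapore does this for ethnic
groups, and fills new estates by letting applicants choose in random order among
the flats that the caps still permit. The procedure asks only for comparisons
between flats, and no applicant gains by misreporting them.

Now suppose that the authority caps income brackets, age groups and household
sizes as well, or adds caps on categories of flats. An early applicant may take
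the last place under many caps at once. She then excludes many later applicants
who could all have been housed together. If the authority knew everyone's
ranking, it could steer her away from such a choice. But once rankings determine
which choices are allowed, applicants may have a reason to misreport them.

Benabbou, Chakraborty, Ho, Sliwinski and Zick~\cite{BCHSZ} studied assignment
under type-block quotas and bounded the \emph{price of diversity}, the welfare
lost to the quotas when utilities are known. They left open three related
directions: quotas on overlapping attributes, the further loss caused by knowing
only rankings (the \emph{distortion}), and the interaction of quotas with
fairness and incentives. We treat these together. Our question is whether a
strategyproof lottery can keep, under arbitrary upper quotas, the worst-case
guarantees that are available with no quotas. Up to logarithmic factors, it can.

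\subsection{Our Contributions}

We allow any number of caps, each on an arbitrary set of agent-item pairs and
each at least one. There are no lower quotas. In statements about distortion and
the price of diversity, every agent's favorite item has utility one.

We first show that the usual lottery fails in this setting
(Section~\ref{sec:limits}). With overlapping types and just two blocks, its
distortion can be $\Omega(n/\log^2 n)$, although serving a single agent already
achieves distortion $n$. Under general quotas, every strategyproof mechanism
that never leaves an assignable item unused can have distortion $n/2$.

Our main result is a strategyproof mechanism, the \emph{guided lottery}, with the
following property (Theorem~\ref{thm:main}). Take any $z$ agents and any
feasible way of giving them items. In expectation, at least
\[
\frac{z^2}{n\cdot O(\log^4 n\,\log(nm))}
\]
of these agents receive an item that they like at least as much. It follows
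(Section~\ref{sec:welfare}) that the distortion is
$O(\sqrt n\,\log^2 n\sqrt{\log(nm)})$, and that the outcome is proportionally
fair within a factor $O(\log^5 n\,\log(nm))$. Even without quotas, no
ranking-based mechanism does better than $\Omega(\sqrt n)$ and $\Omega(\log n)$,
respectively. The guided lottery solves NP-hard problems and its constants are
large, so the result concerns what incentives and information permit.

Lastly, we combine distortion with the price of diversity for type-block quotas
(Section~\ref{sec:pod}). If every cap is at least an $\alpha$ fraction of its
block, the usual lottery loses at most a factor $2\sqrt{n/\alpha}$ against the
unconstrained optimum. There are such systems on which every ranking-based
mechanism loses $\frac12\sqrt{n/\alpha}$. Thus, for constant $\alpha$, the usual
lottery already has the best worst-case order of loss.

\subsection{Related work}

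Distortion was introduced by Procaccia and Rosenschein~\cite{PR}. For matching
without quotas, Filos-Ratsikas, Frederiksen and Zhang~\cite{FFZ} show that random
serial dictatorship has distortion $\Theta(\sqrt n)$ and that no ordinal
mechanism does better. Adamczyk, Sankowski and Zhang~\cite{ASZ} bound its welfare
by a quadratic function of the optimum. Section~\ref{sec:pod} adapts these
arguments. Caragiannis, Gkatzelis and Homrighausen~\cite{CGH} obtain constant
distortion for $b$-matching under stochastic assumptions on utilities; our bounds
hold in the worst case.

Budish et al.~\cite{BCKM} implement random assignments when the constraints form
two laminar families. Imamura and Kawase~\cite{IK} study which constraints admit
mechanisms that are strategyproof, individually rational and exactly efficient.
We impose no structure on the caps and ask for approximate ex-ante efficiency,
in the sense of Immorlica et al.~\cite{ILWM}. Cole, Gkatzelis and
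Goel~\cite{CGG} approximate proportionally fair divisions truthfully by
discarding resources, but their mechanism needs numerical utilities.

In voting, Ebadian et al.~\cite{EKPS} obtain optimal orders of distortion and
proportional fairness without requiring strategyproofness. Their distortion bound
uses the stable lotteries of Cheng et al.~\cite{CJMW}, which we also use.
Strategyproof voting is severely restricted by Gibbard's theorem~\cite{Gib}.
Filos-Ratsikas and Miltersen~\cite{FM} derive welfare bounds from it, and
Theorem~\ref{thm:waste} follows the same route.

Our mechanism draws on three further sources. Using some agents' reports only to
set the terms for others is the random-sampling idea of Goldberg, Hartline and
Wright~\cite{GHW}. Analyzing a newcomer as a random member of the agents seen so
far is the method of Kesselheim et al.~\cite{KRTV}. The closest technique is
Rubinstein's~\cite{Rub}, for secretary problems under arbitrary downward-closed
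constraints: make few selections, keep a good solution for the observed elements
feasible, and take a union bound over the possible selections. There the
algorithm sees values and decides what to accept. Here each agent chooses for
herself, only rankings are known, and small groups of agents must be protected
too. We know of no earlier strategyproof ordinal mechanism with distortion
$n^{1-\Omega(1)}$ for all quota systems, even for $m$ polynomial in $n$.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$ and $H_n=\sum_{k\in[n]}1/k$.

\begin{definition}[Quota system]
A \emph{quota system} consists of a set $N$ of $n\ge2$ agents, a set $M$ of
$m\ge1$ items, and a collection of sets $C\subseteq N\times M$, each with an
integer cap $\lambda_C\ge1$. An \emph{assignment} is a matching
$X\subseteq N\times M$. It is \emph{feasible} if $|X\cap C|\le\lambda_C$ for every
$C$ in the collection.
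\end{definition}

The quota system is public. Let $\F$ be the family of feasible assignments. Every
subset of a feasible assignment is feasible, and so is every single pair. We
write $N(X)$ for the set of agents matched by $X$, and $X(i)$ for the item of
agent $i$, with $X(i)=\bot$ if she has none.

In a \emph{type-block system}, the items are partitioned into blocks $M_q$, there
is a list of types $N_p\subseteq N$, and each set $N_p\times M_q$ has a cap
$1\le\lambda_{pq}\le|M_q|$. Disjoint types give the model of~\cite{BCHSZ}. We let
types overlap, as they do when agents are classified by several attributes.

Each agent $i$ has a strict ranking $\succ_i$ of $M\cup\{\bot\}$, with $\bot$ last.
A \emph{mechanism} maps the reported rankings to a random assignment $X\in\F$. It
is \emph{strategyproof} if, for every agent $i$, every item $j$ and all reports of
the others, reporting her true ranking maximizes $\Pr[X(i)\succeq_i j]$. It is
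\emph{non-wasteful} if $X$ is always maximal in $\F$ under inclusion. In the
\emph{plain lottery}, agents move in uniformly random order, and each takes her
favorite item among those that keep the assignment feasible, if there is one. The
plain lottery is strategyproof and non-wasteful.

Utilities $u(i,j)\ge0$, with $u(i,\bot)=0$, are \emph{consistent} if
$j\succ_i j'$ implies $u(i,j)\ge u(i,j')$. They are \emph{normalized} if
$\max_j u(i,j)=1$ for every $i$. Let $\OPT(u)$ be the largest total utility of an
assignment, and $\OPT_C(u)$ that of a feasible assignment. For the output $X$ of
a mechanism, put $U_i=\E[u(i,X(i))]$. We call $\sum_iU_i$ its \emph{welfare}.

\begin{definition}[Distortion]
The \emph{distortion} of a mechanism is the supremum of
$\OPT_C(u)/\sum_iU_i$ over all rankings and all consistent normalized utilities.
Its \emph{ordinal price of diversity} is the supremum of $\OPT(u)/\sum_iU_i$ over
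the same set.
\end{definition}

\begin{definition}[Proportional fairness]
A mechanism is \emph{$\gamma$-proportionally fair} if, for all rankings, all
consistent utilities and all $Z\in\F$,
\[
\frac1n\sum_{i\in N}\frac{u(i,Z(i))}{U_i}\le\gamma,
\]
where $0/0=0$.
\end{definition}

By linearity, the expected utilities $U_i'$ of any lottery over $\F$ then satisfy
$\sum_iU_i'/U_i\le\gamma n$. So there is no nonempty group $S$ with
$\frac{|S|}{n}U_i'>\gamma U_i$ for all $i\in S$. This applies to every type and
every intersection of types. The case $S=N$ is ex-ante Pareto efficiency within a
factor $\gamma$.

\section{The Limits of Non-wasteful Lotteries}\label{sec:limits}

We begin with the effect of overlapping types on the plain lottery.

\begin{theorem}\label{thm:plain}
For all sufficiently large $n$, there is a type-block system with $m=n$, two
blocks and overlapping types on which the plain lottery has distortion
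$\Omega(n/\log^2n)$.
\end{theorem}

\begin{proof}
Put $k=\lceil\ln n\rceil$, $t=5k^2$ and $w=\lfloor n/t\rfloor$. One block consists
of a single item $j_0$, which every agent ranks first and values at $1$. The other
block contains the remaining items. There are $w$ \emph{keen} agents, who value
these items at $1$, and $n-w$ \emph{ordinary} agents, who value them at $0$. Each
pair of a keen and an ordinary agent is made a type, with cap $1$ in both blocks,
independently with probability $1/(2k)$. We then say that the two \emph{conflict}.
All keen agents can be served together, so $\OPT_C(u)\ge w$.

Call the first $t$ agents \emph{early}. The expected number of early keen agents
is at most $1$. The probability that there are $k$ or more is at most
$\binom tk(w/n)^k\le1/k!\le1/n$.

Fix an order with fewer than $k$ early keen agents, and a keen agent $a$ who is
not early. The first agent takes $j_0$. At least $t-k$ of the other early agents
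are ordinary. Each of them, independently with probability at least $1/(4k)$,
conflicts with $a$ and with no early keen agent. Such an agent takes an item of
the second block, and this excludes $a$. Hence $a$ is served with probability at
most $(1-1/(4k))^{t-k}\le e^{-k}\le1/n$.

Averaged over the choice of types, the welfare is at most $1+1+2w/n\le4$. Some
choice therefore gives distortion at least $w/4$.
\end{proof}

When the capped sets of items may overlap, the difficulty extends to every
non-wasteful strategyproof mechanism.

\begin{theorem}\label{thm:waste}
For every $n\ge3$, there is a quota system with $m\le n^3$ on which every
strategyproof non-wasteful mechanism has distortion at least $n/2$.
\end{theorem}

The proof uses Gibbard's theorem~\cite{Gib} on randomized voting rules, which map
strict rankings of finitely many alternatives to a lottery over them. It states
that every strategyproof rule is a fixed mixture of rules, each of which either
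depends on only one voter or always selects from a fixed pair of alternatives.
Moreover, in each of these rules, moving an alternative up one place in a ranking
never lowers its probability.

\begin{proof}[Proof of Theorem~\ref{thm:waste}]
Take $P=n(n-1)+1$ estates with $n$ items each. For any items $j,j'$ in different
estates, put cap $1$ on $N\times\{j,j'\}$. A maximal feasible assignment houses
all agents in one estate. Consider only rankings that list estates one after
another, with a fixed order inside each estate. On these rankings, a strategyproof
non-wasteful mechanism induces a strategyproof voting rule over estates.

Give each agent $n-1$ private estates, and call the remaining estate common. Each
agent ranks her private estates first and the common estate next. She values
their items at $1$ and all other items at $0$. Now relabel the estates uniformly
at random.

A rule with a fixed pair of alternatives selects the common estate with
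probability at most $2/P\le1/n$. For a rule that depends on one voter, let $q_r$
be the probability that it selects her $r$th choice when her ranking is uniformly
random. Exchanging places $r$ and $r+1$ shows that $q_r\ge q_{r+1}$. So the common
estate is selected with probability $q_n\le1/n$.

By Gibbard's theorem, for some labeling the mechanism selects the common estate
with probability at most $1/n$. That estate has total utility $n$, and every other
estate has total utility $1$. The welfare is thus at most $2$, whereas
$\OPT_C(u)=n$.
\end{proof}

\section{The Guided Lottery}\label{sec:guided}

We now allow items to remain unused. The following is our main theorem.

\begin{theorem}\label{thm:main}
For every quota system there is a strategyproof mechanism such that, for all
rankings and every $Z\in\F$,
\[
\sum_{i\in N(Z)}\Pr[X(i)\succeq_i Z(i)]\ \ge\ \frac{|Z|^2}{\Lambda n},
\qquad\text{where }\ \Lambda=2^{19}\lceil\log_2n\rceil^4\ln(1+32n^2m).
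\]
\end{theorem}

The mechanism builds several feasible assignments side by side, and eventually
carries out one of them at random. It uses a sample of rankings to give each agent
a \emph{target} item. A few agents then choose items, subject to one restriction:
a choice must leave it possible to meet almost as many of the earlier agents'
targets as before. Since few choices are made, they cannot be tailored too closely
to those earlier agents. Consequently, most later agents also find their targets,
or something better, on offer. Further rounds attend to the agents who do not.

\subsection{Plans, Targets and Menus}

A \emph{$K$-plan} is a tuple $\bX=(X^1,\dots,X^K)\in\F^K$. Let $\best_i(\bX)$ be
agent $i$'s favorite among $X^1(i),\dots,X^K(i)$. Targets will come from the
following lemma of Cheng et al.~\cite{CJMW}, whose short proof we recall.

\begin{lemma}\label{lem:stable}
For every $S\subseteq N$ and $K\ge1$, there is a distribution $\Stab(S,K)$ over
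$K$-plans, depending only on the rankings of the agents in $S$, such that for
every $Z\in\F$,
\[
\E_{\bX\sim\Stab(S,K)}\bigl|\{i\in S: Z(i)\succ_i\best_i(\bX)\}\bigr|
\le\frac{|S|}{K+1}.
\]
\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to respond to a given distribution of $Z$.
Let $X^1,\dots,X^K$ be independent copies of $Z$. By symmetry, an agent strictly
prefers $Z$ to all $K$ copies with probability at most $1/(K+1)$.
\end{proof}

We fix one such distribution for each $S$, each $K$ and each profile of rankings
of $S$.

Suppose that agents have targets $r_i\in M\cup\{\bot\}$. A plan $\bY$
\emph{satisfies} $i$ if $\best_i(\bY)\succeq_i r_i$. It is a \emph{completion} of
a plan $\bW$ of the same length if $W^g\subseteq Y^g$ for every $g$. Define
\[
\loss(\bW,S)=\min_{\bY\text{ a completion of }\bW}
\bigl|\{i\in S:\bY\text{ does not satisfy }i\}\bigr|.
\]
This quantity depends on the rankings and targets of the agents in $S$ only. An
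agent with target $\bot$ is always satisfied, so
\begin{equation}\label{eq:add}
\loss(\bW,S\cup\{i\})\le\loss(\bW,S)+\mathbf 1[r_i\ne\bot].
\end{equation}
Write $\bW+(i,g,j)$ for the result of adding the pair $(i,j)$ to $W^g$.

\begin{definition}[Menu]
Let $\bW$ be a plan that involves only agents in $S$, and let $i\notin S$. Then
$\Menu(\bW,S,i)$ is the set of pairs $(g,j)$ such that $\bW+(i,g,j)$ is a plan and
\[
\loss(\bW+(i,g,j),S)\le\loss(\bW,S)+1.
\]
\end{definition}

\subsection{The Mechanism}

Put
\[
L=\lceil\log_2n\rceil,\qquad h=\Bigl\lfloor\frac{n-1}{33L}\Bigr\rfloor,
\qquad B=\ln(1+32n^2m).
\]
The \emph{guided lottery} proceeds as follows, using the reported rankings.

\begin{enumerate}
\item With probability $1/2$, and always if $h=0$, give a uniformly random agent
her favorite item and stop.

\item Draw $\ell$ uniformly from $[L]$, and order the agents uniformly at random.
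Cut the first $33h\ell$ positions into $\ell$ consecutive batches. Cut batch $s$
into consecutive segments $T_s,V_s,Q_s$ of lengths $16h,16h,h$. Every agent is
\emph{active} in round $1$.

\item For $s=1,\dots,\ell$, run round $s$ with $K_s=2^{\ell-s}$ and
$\rho_s=2^{-s}/(4B)$. For a set $S$, let $S^\circ$ denote its members who are
active in this round.
\begin{enumerate}
\item \emph{Targets.} For each active agent $i$ placed after $T_s$, independently
draw $\bX_i\sim\Stab(T_s^\circ\cup\{i\},K_s)$ and set $r_i=\best_i(\bX_i)$.
Inactive agents have $r_i=\bot$.

\item \emph{Choices.} List the agents of $V_s\cup Q_s$ in order as
$i_1,\dots,i_{17h}$, and put $S_t=\{i_1,\dots,i_t\}$. Let $\bW_{16h+1}$ consist of
$32K_s$ empty assignments. For $t=16h+1,\dots,17h$, declare position $t$
\emph{open} with probability $\rho_s$. If it is open and
$\Menu(\bW_t,S_{t-1},i_t)$ is nonempty, take from this menu the pair $(g,j)$ whose
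item $i_t$ ranks highest, with the smallest possible $g$, and set
$\bW_{t+1}=\bW_t+(i_t,g,j)$. Otherwise set $\bW_{t+1}=\bW_t$. The plan of the
round is $\bW_{17h+1}$.

\item \emph{Probe.} Call an agent $i$ placed after $i_{t-1}$ \emph{content at $t$}
if $r_i=\bot$, or if $\Menu(\bW_t,S_{t-1},i)$ contains a pair $(g,j)$ with
$j\succeq_i r_i$. Draw $\tau_s$ uniformly from $\{16h+1,\dots,17h\}$. An agent
placed after batch $s$ is active in round $s+1$ if she is active in round $s$ and
is not content at $\tau_s$.
\end{enumerate}

\item Draw a round uniformly from $[\ell]$, and output a uniformly random
component of its plan.
\end{enumerate}

The output is always feasible. We regard the randomness in Step 3 as independent
\emph{coins}, drawn in advance and independently of the order. There is one coin
for each round and agent in (a), one for each round and position in (b), and one
for each round in (c).

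\begin{lemma}\label{lem:sp}
The guided lottery is strategyproof.
\end{lemma}

\begin{proof}
Step 1 is strategyproof. For the other steps, fix $\ell$, the order, the coins and
the reports of all agents but $i$. Unless $i$ holds an open position of some
$Q_s$, she receives nothing, whatever she reports. If she does hold one, her menu
is determined by the reports of agents placed before her. In particular, it is
offered whether or not she is active. If it is empty, she again receives nothing.
Otherwise her report selects one item from it. She receives this item with
probability $1/(32K_s\ell)$, and nothing with the remaining probability,
regardless of later choices. Her true ranking selects the best item on the menu.
\end{proof}

\subsection{Analysis}

Fix the rankings and the value of $\ell$, and assume $h\ge1$. The next two lemmas
concern the random order and the coins of Step 3.

Let $y$ be the last agent in the order; she belongs to no batch. Exchanging $y$
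with the agent in another position preserves the uniform distribution of the
order, and does not change the agents before that position. We may therefore
replace that agent by $y$ in any event determined by her identity, her predecessors
and the coins. We refer to this as \emph{exchange}.

For $s\in[\ell+1]$, let $a_s$ be the probability that $y$ is active in round $s$,
where $a_{\ell+1}$ refers to her status after the last probe. By exchange, the
agent in any given position of batch $s$ is active in round $s$ with probability
$a_s$ as well.

We first show that targets are rarely too modest, and that most of them can be met
together.

\begin{lemma}\label{lem:targets}
In every round $s$:
\begin{enumerate}
\item[(i)] for every $Z\in\F$, we have
$\Pr[y\text{ is active and }Z(y)\succ_y r_y]\le a_s/K_s$;
\item[(ii)] $\E[\loss(\bW_{16h+1},V_s)]\le h a_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
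Put $T'=T_s\cup\{i_1\}$ and $R=T_s\cup V_s$. Condition on the earlier batches and
their coins, which determine who is active, and on the unordered sets $T'$ and
$R$. Then $i_1$ is uniform in $T'$. If she is active, her target is distributed as
$\best_{i_1}(\bX)$ with $\bX\sim\Stab((T')^\circ,K_s)$. This distribution of $\bX$
does not depend on which member of $T'$ she is.

By Lemma~\ref{lem:stable}, the conditional probability that $i_1$ is active and
strictly prefers $Z(i_1)$ to her target is at most $|(T')^\circ|/(K_s|T'|)$. The
expectation of this bound is $a_s/K_s$. Exchange gives (i).

For (ii), independently draw $\bY\sim\Stab(R^\circ,32K_s)$. Applying
Lemma~\ref{lem:stable} to $\bY$ and to each of the $K_s$ components of $\bX$ gives
\[
\E\bigl|\{i\in(T')^\circ:\best_i(\bX)\succ_i\best_i(\bY)\}\bigr|
\le K_s\cdot\frac{|R^\circ|}{32K_s}=\frac{|R^\circ|}{32}.
\]
We now remove the conditioning. Since $\E|R^\circ|=32ha_s$ and $|T'|>16h$, the
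plan $\bY$ fails to satisfy $i_1$ with probability at most $a_s/16$. The same
holds for all $16h$ positions of $V_s$, because neither the targets nor the
distribution of $\bY$ depend on the order within $V_s$. Finally, $\bY$ is a
completion of the empty plan $\bW_{16h+1}$.
\end{proof}

The next lemma is the central step. It shows that the menus stay useful after
agents have chosen from them in their own interest.

\begin{lemma}\label{lem:menus}
We have $a_s\le2^{1-s}$ for all $s\in[\ell+1]$.
\end{lemma}

\begin{proof}
Fix a round $s$. Below, $t$ ranges over $16h+1,\dots,17h$. Let $F$ be the number
of positions $t$ such that $i_t$ is not content at $t$. Inactive agents are always
content, and $\tau_s$ is uniform and independent of Steps 3(a) and 3(b). So
exchange gives
\begin{equation}\label{eq:next}
a_{s+1}=\E[F]/h.
\end{equation}
Let $b$ be the number of open positions, and put
\[
D=\loss(\bW_{16h+1},V_s)+|Q_s^\circ|+b.
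\]
By the definition of a menu, each choice raises the loss on the preceding agents
by at most one. By \eqref{eq:add}, each arrival raises the loss by at most one, and
only if the arriving agent is active. Hence
\begin{equation}\label{eq:growth}
\loss(\bW_t,S_t)\le D\qquad\text{for every }t.
\end{equation}

For a plan $\bW$ and a set $S$, call $i\in S$ \emph{excluded} by $(\bW,S)$ if no
completion that attains $\loss(\bW,S)$ satisfies her. Considering any one such
completion shows that at most $\loss(\bW,S)$ agents are excluded.

We claim that if $i_t$ is not excluded by $(\bW_t,S_t)$, then she is content at
$t$. We may assume $r_{i_t}\ne\bot$. Some completion $\bY$ attaining
$\loss(\bW_t,S_t)$ has $Y^g(i_t)=j\succeq_{i_t}r_{i_t}$ for some $g$. Since $\F$
is closed under subsets, $\bW_t+(i_t,g,j)$ is a plan, and $\bY$ completes it. Thus
\[
\loss(\bW_t+(i_t,g,j),S_{t-1})\le\loss(\bW_t,S_t)\le\loss(\bW_t,S_{t-1})+1.
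\]
So $(g,j)$ is on her menu, which proves the claim.

It remains to count excluded arrivals. The plans $\bW_t$ depend on the order, so
we first treat a fixed sequence of plans. Condition on all coins, on the order up
to the end of $T_s$, and on the unordered set $V_s\cup Q_s$. The targets and the
open positions are now fixed, and the order $i_1,\dots,i_{17h}$ is uniform.

A \emph{script} is a sequence $w=(w_t)_t$ of $32K_s$-plans that begins with the
empty plan and changes only after open positions, each time by adding at most one
triple $(i,g,j)$. As $K_s\le n$, there are at most $(1+32K_snm)^b\le e^{bB}$
scripts. For a fixed script $w$, define
\[
f_t=\mathbf 1[i_t\text{ is excluded by }(w_t,S_t)],\qquad
\mu_t=\frac{\loss(w_t,S_t)}{t},\qquad
\Phi(w)=\sum_t\bigl(f_t-(e-1)\mu_t\bigr).
\]
Given $i_{t+1},\dots,i_{17h}$, the set $S_t$, the number $\mu_t$ and all terms of
$\Phi(w)$ with index above $t$ are determined, while $i_t$ is uniform in $S_t$.
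Therefore
\[
\E[e^{f_t}\mid i_{t+1},\dots,i_{17h}]\le1+(e-1)\mu_t\le e^{(e-1)\mu_t}.
\]
Taking these conditional expectations for $t=16h+1,\dots,17h$ in turn yields
$\E[e^{\Phi(w)}]\le1$.

The actual sequence $w^*=(\bW_t)_t$ is one of the scripts. By Jensen's inequality,
\[
\E[\Phi(w^*)]\le\ln\sum_w\E[e^{\Phi(w)}]\le bB.
\]
For $w^*$, the claim gives $F\le\sum_tf_t$, and \eqref{eq:growth} gives
$(e-1)\sum_t\mu_t\le(e-1)D/16\le D/8$. Now remove the conditioning. By
Lemma~\ref{lem:targets}(ii), together with $\E|Q_s^\circ|=ha_s$, $\E[b]=\rho_sh$
and $B\ge1$,
\[
\E[F]\le\frac{2ha_s+\rho_sh}{8}+B\rho_sh\le\frac{ha_s}{4}+2B\rho_sh.
\]
By \eqref{eq:next}, we obtain $a_{s+1}\le a_s/4+2^{-s-1}$. Since $a_1=1$, the
lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Strategyproofness is Lemma~\ref{lem:sp}. Fix $Z\in\F$ and put $z=|Z|$. If
$z\le33L$, then Step 1 alone contributes at least $z/(2n)\ge z^2/(66Ln)$ to the
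sum in the theorem.

Suppose that $z>33L$. Then $h\ge1$, and $n\le33L(h+1)\le66Lh$. Let
$\ell=\lceil\log_2(6Ln/z)\rceil$. Then $\ell\in[L]$ and
\begin{equation}\label{eq:ell}
\frac{z}{12Ln}\le2^{-\ell}\le\frac{z}{6Ln}.
\end{equation}
With probability $1/(2L)$, the mechanism reaches Step 2 and draws this $\ell$.
Condition on that event.

Say that agent $i$ is \emph{well placed at $t$} in round $s$ if $i\in N(Z)$, she is
active and content at $t$, and $r_i\succeq_iZ(i)$. Let $\sigma_s$ be the
probability that $y$ is well placed at $\tau_s$ in round $s$.

We have $\Pr[y\in N(Z)]=z/n$. Unless $y$ is still active after the last probe,
there is a round in which she is active and content at the probe. If $y\in N(Z)$,
then in that round she is either well placed or strictly prefers $Z(y)$ to her
target. Lemmas~\ref{lem:targets}(i) and~\ref{lem:menus} therefore give
\[
\sum_{s=1}^{\ell}\sigma_s
\ \ge\ \frac zn-a_{\ell+1}-\sum_{s=1}^{\ell}\frac{a_s}{K_s}
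\ \ge\ \frac zn-(1+2\ell)2^{-\ell}
\ \ge\ \frac{z}{2n},
\]
where the last step uses \eqref{eq:ell}.

By exchange, the expected number of positions $t$ of $Q_s$ such that $i_t$ is well
placed at $t$ equals $h\sigma_s$. Whether $t$ is open is independent of this event.
A well-placed agent at an open position chooses an item that she likes at least as
much as her item in $Z$. She receives it with probability $1/(32K_s\ell)$.
Removing the conditioning on $\ell$, and using $\rho_s/K_s=2^{-\ell}/(4B)$, we
obtain
\begin{align*}
\sum_{i\in N(Z)}\Pr[X(i)\succeq_iZ(i)]
&\ge\frac1{2L}\sum_{s=1}^{\ell}\frac{\rho_sh\sigma_s}{32K_s\ell}
\ \ge\ \frac{h\,2^{-\ell}}{256L^2B}\cdot\frac z{2n}\\
&\ge\frac{z^2}{512\cdot66\cdot12\,L^4Bn}
\ \ge\ \frac{z^2}{2^{19}L^4Bn}.\qedhere
\end{align*}
\end{proof}

\section{Welfare and Fairness}\label{sec:welfare}

Theorem~\ref{thm:main} speaks only of rankings. Because it also applies to every
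subset of $Z$, it yields guarantees for all consistent utilities at once.

\begin{theorem}\label{thm:welfare}
On every quota system, the guided lottery has distortion at most
\[
\sqrt{2\Lambda n}=O\bigl(\sqrt n\,\log^2n\sqrt{\log(nm)}\bigr),
\]
and it is $\gamma$-proportionally fair for
$\gamma=\Lambda H_n=O(\log^5n\,\log(nm))$. Conversely, with $m=n$ and no quotas,
every mechanism has distortion at least $\lfloor\sqrt n\rfloor/2$, and none is
$\gamma$-proportionally fair for $\gamma<H_n-1$.
\end{theorem}

The order of the distortion lower bound is known~\cite{FFZ}. We include a short
argument that gives both lower bounds.

\begin{proof}
Fix $Z\in\F$. For $i\in N(Z)$, put $p_i=\Pr[X(i)\succeq_iZ(i)]$, so that
$U_i\ge p_i\,u(i,Z(i))$. Apply Theorem~\ref{thm:main} to the part of $Z$ formed by
the $k$ agents with the smallest $p_i$. It shows that the $k$th smallest $p_i$ is
at least $k/(\Lambda n)$. Hence $\sum_{i\in N(Z)}1/p_i\le\Lambda nH_n$, which
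proves proportional fairness.

Next, let $u$ be normalized and let $Z$ attain $\OPT_C(u)$. For $\theta\in(0,1]$,
let $Z_\theta$ consist of the pairs of $Z$ with utility at least $\theta$. Then
\[
\sum_iU_i\ge\int_0^1\sum_{i\in N(Z_\theta)}p_i\,d\theta
\ge\int_0^1\frac{|Z_\theta|^2}{\Lambda n}\,d\theta
\ge\frac{\OPT_C(u)^2}{\Lambda n}.
\]
Step 1 of the mechanism also gives $\sum_iU_i\ge1/2$. The geometric mean of these
two bounds is $\OPT_C(u)/\sqrt{2\Lambda n}$.

For the converse, let all agents rank the items as $1\succ2\succ\dots\succ n$. At
most $k$ agents receive an item of $[k]$. So we can successively choose distinct
agents $c_1,\dots,c_n$ with $\Pr[X(c_k)\in[k]]\le k/(n-k+1)$. Let $c_k$ value the
items of $[k]$ at $1$ and the others at $0$. Comparison with the assignment that
gives item $k$ to $c_k$ yields $\gamma\ge\frac1n\sum_k(n-k+1)/k\ge H_n-1$.

Now keep these utilities only for $k\le z=\lfloor\sqrt n\rfloor$, and let the other
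agents value only item $1$. The optimum is at least $z$. The welfare is at most
$1+z(z+1)/(2(n-z+1))\le2$.
\end{proof}

No polynomial-time mechanism matches this distortion bound unless
$\mathrm{NP}\subseteq\mathrm{BPP}$. Given a graph on the agents, take one block of
$n$ items, make every edge a type with cap $1$, and set all utilities to $1$. The
sets of agents that can be served together are the independent sets of the graph.
Their maximum size is NP-hard to approximate within $n^{1-\varepsilon}$ for every
$\varepsilon>0$~\cite{Zuc}.

\section{The Ordinal Price of Diversity}\label{sec:pod}

So far, the benchmark has respected the quotas. We now compare with the
unconstrained optimum. For a type-block system, let
$\alpha=\min_{p,q}\lambda_{pq}/|M_q|$. With disjoint types and known utilities, the
worst-case price of diversity is $1/\alpha$~\cite{BCHSZ}. With no quotas, knowing
only rankings costs $\Theta(\sqrt n)$. The two losses do not simply multiply.

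\begin{theorem}\label{thm:pod}
On every type-block system, with disjoint or overlapping types, the ordinal price
of diversity of the plain lottery is at most $2\sqrt{n/\alpha}$.
\end{theorem}

\begin{proof}
Suppose that $t$ agents have moved, taking $t_q$ items from block $M_q$. If
$t_q<\alpha|M_q|$, then no cap of this block has been reached, and all but $t_q$ of
its items are available to every remaining agent. Otherwise $|M_q|\le t_q/\alpha$.
So all but at most $t/\alpha$ items are available to every remaining agent.

Take an assignment attaining $\OPT(u)$, and discard the pairs whose agent has moved
or can no longer take her item. At most $t+t/\alpha\le2t/\alpha$ pairs are
discarded, each of utility at most $1$. The next agent is uniform among those
remaining, so her expected utility is at least $\max\{0,\OPT(u)-2t/\alpha\}/n$.
This bound is nonincreasing in $t$. Summing over $t=0,\dots,n-1$ gives
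\[
\sum_iU_i\ge\frac1n\int_0^{\alpha\OPT(u)/2}\Bigl(\OPT(u)-\frac{2t}{\alpha}\Bigr)dt
=\frac{\alpha\OPT(u)^2}{4n}.
\]
The first agent alone obtains utility $1$. Taking the geometric mean of these two
bounds completes the proof.
\end{proof}

The following example shows that this worst-case bound is within a factor of $4$ of
what any mechanism can guarantee, whether or not it is strategyproof.

\begin{example}
Take integers $s\ge1$ and $k\ge2$, and let $n=m=sk^2$. There is one type, containing
all agents. There are $k^2$ blocks of size $s$, each with cap $1$, so
$\alpha=1/s$. Select $k$ of the blocks, and an item $j_0$ outside them. Associate
the $sk$ items of the selected blocks with disjoint groups of $k$ agents. Each
agent ranks $j_0$ first and her group's item second.

Everyone values $j_0$ at $1$. One uniformly random agent in each group also values
the group's item at $1$, and all other utilities are $0$. Then $\OPT(u)\ge sk$. The
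rankings do not reveal the random choices, and a feasible assignment uses at most
$k$ of the selected items. So every mechanism has average welfare at most
$1+k\cdot\frac1k=2$. Its ordinal price of diversity is therefore at least
$sk/2=\frac12\sqrt{n/\alpha}$. \hfill$\blacksquare$
\end{example}

\section{Discussion and Future Work}

Arbitrary positive upper quotas are compatible with strategyproofness and nearly
optimal ordinal guarantees, provided that items may go unused. The proof of
Theorem~\ref{thm:main} never uses the fact that an item can go to only one agent.
It applies whenever each agent receives at most one of $m$ options, single pairs
are feasible, and withdrawing an agent's option preserves feasibility.

\subsection{Sharper bounds}

We have not determined the logarithmic factors. It remains open whether a
strategyproof mechanism can achieve distortion $O(\sqrt n)$ and proportional
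fairness $O(\log n)$ on all quota systems. We also do not know whether any
dependence on $m$ is needed. In our proof it arises only from counting scripts.

\subsection{Waste and computation}

The guided lottery serves only a small fraction of the agents. Offering the unused
items to the others could give them a reason to misreport, and
Theorem~\ref{thm:waste} shows that no general repair removes all waste while
keeping our guarantees. It would be useful to identify the quota systems on which
similar guarantees can be had with few vacancies and in polynomial time. Lower
quotas need a different approach, since withdrawing an item may then destroy
feasibility.

\begin{thebibliography}{99}

\bibitem{ASZ} M.~Adamczyk, P.~Sankowski and Q.~Zhang. Efficiency of truthful and
symmetric mechanisms in one-sided matching. In \emph{SAGT}, 2014.

\bibitem{BCHSZ} N.~Benabbou, M.~Chakraborty, X.-V.~Ho, J.~Sliwinski and Y.~Zick.
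The price of quota-based diversity in assignment problems. \emph{ACM Transactions
on Economics and Computation}, 2020. arXiv:1711.10241.

\bibitem{BCKM} E.~Budish, Y.-K.~Che, F.~Kojima and P.~Milgrom. Designing random
allocation mechanisms: Theory and applications. \emph{American Economic Review}
103(2), 2013.

\bibitem{CGH} I.~Caragiannis, V.~Gkatzelis and S.~Homrighausen. The distortion of
prior-independent $b$-matching mechanisms. arXiv:2602.11404, 2026.

\bibitem{CJMW} Y.~Cheng, Z.~Jiang, K.~Munagala and K.~Wang. Group fairness in
committee selection. \emph{ACM Transactions on Economics and Computation} 8(4),
2020.

\bibitem{CGG} R.~Cole, V.~Gkatzelis and G.~Goel. Mechanism design for fair
division: Allocating divisible items without payments. In \emph{EC}, 2013.

\bibitem{EKPS} S.~Ebadian, A.~Kahng, D.~Peters and N.~Shah. Optimized distortion
and proportional fairness in voting. In \emph{EC}, 2022.

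\bibitem{FFZ} A.~Filos-Ratsikas, S.~K.~S.~Frederiksen and J.~Zhang. Social welfare
in one-sided matchings: Random priority and beyond. In \emph{SAGT}, 2014.

\bibitem{FM} A.~Filos-Ratsikas and P.~B.~Miltersen. Truthful approximations to
range voting. In \emph{WINE}, 2014.

\bibitem{Gib} A.~Gibbard. Manipulation of schemes that mix voting with chance.
\emph{Econometrica} 45(3), 1977.

\bibitem{GHW} A.~V.~Goldberg, J.~D.~Hartline and A.~Wright. Competitive auctions
and digital goods. In \emph{SODA}, 2001.

\bibitem{IK} K.~Imamura and Y.~Kawase. Efficient and strategy-proof mechanism
under general constraints. \emph{Theoretical Economics}, 2025.

\bibitem{ILWM} N.~Immorlica, B.~Lucier, G.~Weyl and J.~Mollner. Approximate
efficiency in matching markets. In \emph{WINE}, 2017.

\bibitem{KRTV} T.~Kesselheim, K.~Radke, A.~T\"onnis and B.~V\"ocking. An optimal
online algorithm for weighted bipartite matching and extensions to combinatorial
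auctions. In \emph{ESA}, 2013.

\bibitem{PR} A.~D.~Procaccia and J.~S.~Rosenschein. The distortion of cardinal
preferences in voting. In \emph{Cooperative Information Agents}, 2006.

\bibitem{Rub} A.~Rubinstein. Beyond matroids: Secretary problem and prophet
inequality with general constraints. In \emph{STOC}, 2016.

\bibitem{Zuc} D.~Zuckerman. Linear degree extractors and the inapproximability of
Max Clique and Chromatic Number. \emph{Theory of Computing} 3, 2007.

\end{thebibliography}

\end{document}
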